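\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\leq{\leqslant}
\def\geq{\geqslant}

\title{Regular subsolutions and Ilmanen's lemma\\ for degenerate Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

Let $M$ be a closed connected manifold, let $X_0,X_1,\dots,X_m$ be smooth vector fields on $M$, and let $V$ be a smooth function. We write $Xu=(X_1u,\dots,X_mu)$ and $a\cdot X=\sum_{i\geq1}a_iX_i$, and we consider the Hamiltonian
$$
H(x,p)=p\cdot X_0(x)+\frac12\sum_{i=1}^m\big(p\cdot X_i(x)\big)^2+V(x).
$$
A \emph{trajectory} is a solution of $\dot\gamma=X_0+a(t)\cdot X$ with a control $a\in L^2$. Its action is $A(\gamma)=\int\big(\frac12|a|^2-V(\gamma)\big)dt$. Set
$$
T_tu(x)=\inf_{\gamma(t)=x}\big(u(\gamma(0))+A(\gamma)\big),\qquad
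\check T_tu(x)=\sup_{\gamma(0)=x}\big(u(\gamma(t))-A(\gamma)\big),
$$
where the trajectories are defined on $[0,t]$.

A continuous function $u$ is a \emph{subsolution} if its increment along each trajectory is at most the action. The trajectory is \emph{calibrated} if there is equality. For a subsolution, $T_tu$ increases with $t$, $\check T_tu$ decreases, and both converge uniformly to $u$ as $t\to0$. A Lipschitz function is a subsolution exactly when $H(x,du)\leq0$ almost everywhere. It is \emph{strict} at a point if $H(x,du)$ is bounded by a negative constant near that point. We call $H$ \emph{critical} if it has a subsolution while no $H+\epsilon$, $\epsilon>0$, has one.

The system has \emph{step at most $s$} if the brackets of $X_1,\dots,X_m$ of length at most $s$ span every tangent space. Following \cite{BD}, a continuous function $u$ is called \emph{$k$-semi-concave along $X$} if $\sigma\mapsto u(e^{\sigma a\cdot X}x)-k\sigma^2/2$ is concave for all $x$ and all unit vectors $a$. In step one, which is the Riemannian case, two theorems are fundamental.

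\begin{thm}[Fathi--Siconolfi \cite{FS} for $C^1$, Bernard \cite{ENS}]\label{FSB}
In step one, every subsolution is a uniform limit of $C^{1,1}$ subsolutions.
\end{thm}

\begin{thm}[Ilmanen \cite{Il}]\label{Il}
In step one, if $u\geq v$ and if $u$ and $-v$ are semi-concave, then some $C^{1,1}$ function lies between $u$ and $v$.
\end{thm}

Bernard derives both from the Lasry--Lions regularization, see \cite{ENS,B}. That method needs the functions $T_tu$ to be semi-concave, which is false in general for degenerate Hamiltonians. In this paper we determine what becomes of the two theorems in the degenerate case. They behave quite differently.

Fix a Riemannian metric on $M$. The word Lipschitz refers to this metric unless we say otherwise. Let $d_X(x,y)$ be the infimum of the numbers $h$ such that $x$ and $y$ are joined in unit time by a path with velocity
$$
c\cdot X+e,\qquad |c|\leq h,\quad |e|\leq h^2 .
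$$
It is bounded above by the Carnot--Carath\'eodory distance of $X_1,\dots,X_m$, and also by the square root of the Riemannian distance. Our main result makes no assumption on the vector fields.

\begin{thm}\label{main}
Let $u$ be a Lipschitz subsolution, $t>0$ and $0<\alpha<1$. There is a Lipschitz subsolution $w$ with the following properties.
\begin{itemize}
\item Regularization: $Xw$ exists everywhere, and $|Xw(x)-Xw(y)|\leq C\,d_X(x,y)^\alpha$.
\item Pinching: $\check T_tu\leq w\leq T_tu$.
\item Strictness: $w$ is strict at each point where $\check T_tu<T_tu$.
\end{itemize}
\end{thm}

\begin{thm}\label{two}
In step at most two, for each $\alpha<1$, every subsolution is a uniform limit of Lipschitz subsolutions $w$ such that $Xw$ is $\alpha$-H\"older for the Carnot--Carath\'eodory distance.
\end{thm}

The interesting case is the critical one, where there is no room for mollification. In step at most three, every $H$ becomes critical after addition of a constant, by \cite{AL2}.

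Mollifying the function $w$ of Theorem \ref{main} gives, for every trajectory,
$$
w(\gamma(t))-w(\gamma(0))\leq A(\gamma)-\frac12\int_0^t|a-Xw(\gamma)|^2 .
$$
The trajectories calibrated by $u$ for all times are calibrated by $w$, because of the pinching. So they are all orbits of the single H\"older vector field $X_0+Xw\cdot X$. By taking a countable convex combination, we also get one subsolution with the regularity of Theorem \ref{main} which is strict wherever some Lipschitz subsolution is strict.

Neither the exponent nor the step can be improved in Theorem \ref{two}.

\begin{thm}\label{sharp}
(i) There is a critical Hamiltonian of step two on the $3$-torus for which no subsolution $w$ has $X_1w$ Lipschitz along the flow of $X_1$.

(ii) There is a critical Hamiltonian of step three on the $4$-torus for which no subsolution $w$ has $Xw$ continuous.
\end{thm}

Ilmanen's lemma, on the contrary, holds without loss in every step, and with an explicit formula. Let $P_t$ be the heat semi-group of $\Delta=\sum_{i\geq1}X_i^2$.

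\begin{thm}\label{insert}
Assume that the step is finite. Let $u\geq v$ be bounded by $k>0$ in absolute value, with $u$ and $-v$ $k$-semi-concave along $X$. Then the function
$$
w=\sup_{t\geq0}\ \min\big(P_tu-(m+1)kt,\ P_tv+(m+1)kt\big)
$$
satisfies $u\geq w\geq v$, and both $w$ and $-w$ are $Ck$-semi-concave along $X$. The constant $C$ depends only on $X_1,\dots,X_m$.
\end{thm}

This gives an operator with the three properties of the operator of \cite{B}. For $|f|\leq k$, let $u$ be the least $k$-semi-concave majorant of $f$, and $-v$ that of $-f$. These exist because functions which are $k$-semi-concave along $X$ and bounded by $k$ are equi-Lipschitz for the Carnot--Carath\'eodory distance. Put $R_kf=w$. Then $R_kf$ and $-R_kf$ are semi-concave along $X$. The function $R_kf$ stays between any two barriers as in Theorem \ref{insert} which enclose $f$. Using smooth barriers, we see that $R_kf\to f$ uniformly as $k\to\infty$ if $f$ is continuous.

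\subsection*{Notes and Attributions}

Detailed proofs of Theorem \ref{Il} are given in \cite{B,FZ}. The regularization of Lasry and Lions \cite{LL} was extended to Riemannian manifolds of bounded curvature in \cite{AF}, and to a Lorentzian setting in \cite{Me}. The weak KAM theorem for control-affine systems of step at most three is due to Agrachev and Lee \cite{AL2}; see \cite{IS} for recent work in this direction. Cannarsa and Mendico \cite{CM} studied the Aubry set of sub-Riemannian systems and the horizontal differentiability of critical solutions on that set. Horizontal semi-concavity of the squared distance was proved for certain Carnot groups in \cite{DLZ}. Rosier and Sontag \cite{RS} showed that a dissipation inequality may have Lipschitz solutions but no $C^1$ solution. I do not know of earlier versions of Theorems \ref{main} to \ref{insert}. Whether $\alpha=1$ can be reached in Theorem \ref{two} for contact or analytic structures is not settled here.

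Several of our tools are classical: coordinates which follow a reference flow, Whitney partitions of unity, and averaging in time for a convex Hamiltonian. Lemma \ref{lip} is essentially due to Agrachev and Lee \cite{AL1}. The first example was suggested by the branching geodesics of Mietton and Rizzi \cite{MR}.

The proof of Theorem \ref{main} is an insertion argument in space-time. Sliding down from $T_tu$ to $\check T_{1-t}u$ gives a subsolution whose strictness is proportional to the gap between these functions. Where the gap is $r^2$, we show that both are nearly flat on a tube whose section is the reachable ellipsoid of size $r$ of a linearized system. Mollifying on that ellipsoid costs less than the available strictness.

\section{The operators $T_t$ and $\check T_t$ near a contact point}

\begin{lem}\label{ae}
A continuous function $u\in W^{1,1}_{loc}$ with $H(x,du)\leq0$ a.e.\ is a subsolution. The converse holds for Lipschitz functions. If $u$ is Lipschitz and $X_iu$ agrees a.e.\ with a continuous function, then that function is the derivative of $u$ along every orbit of $X_i$.
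\end{lem}

\begin{proof}
For a constant $a$ we have $(X_0+a\cdot X)u\leq\frac12|a|^2-V$ a.e. By Fubini's theorem this can be integrated along almost every orbit, and then along every orbit by continuity. Since piecewise constant controls are dense in $L^2$, $u$ is a subsolution. The same argument gives the last claim. For the converse, differentiate along the trajectories with constant control.
\end{proof}

In the rest of this section we work on $\Rm^n$, with smooth compactly supported $X_i$ and $V$. An \emph{extremal} is the projection of an orbit of $H$. It is a trajectory, with control $a_i=p\cdot X_i$. We write $\cH f=\partial_tf+H(x,\partial_xf)$.

Fix $K\geq1$. A \emph{pair} on a time interval $J$ consists of two $K$-Lipschitz functions $u^+,u^-$ on $J\times\Rm^n$ such that:
\begin{itemize}
\item The gap $g=u^+-u^-$ satisfies $0\leq g\leq K$.
\item The increments of $u^\pm(t,\gamma(t))$ along each trajectory are at most the action.
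\item If $p=\partial_xu^+(t,x)$ exists, the extremal through $(x,p)$ at time $t$ is calibrated by $u^+$ at the times of $J$ before $t$. The same holds for $u^-$ and the times after $t$.
\end{itemize}
Differentiating along these extremals, we get $\cH u^\pm=0$ a.e. Taking limits of points of differentiability, we find such calibrated extremals, with $|p|\leq K$, through every point, at least for a short time.

\begin{lem}\label{pair}
If $u$ is a bounded Lipschitz subsolution, then $u^+=T_tu$ and $u^-=\check T_{1-t}u$ form a pair on $[0,1]$, for some $K$.
\end{lem}

\begin{proof}
We have $u^-\leq u\leq u^+$, and the second condition is the dynamic programming principle. We check the rest for $u^+$, the case of $u^-$ being symmetric.

Minimizing sequences of controls are uniformly bounded in $L^2$, so minimizers exist by weak compactness. Using the same control with another endpoint shows that $u^+$ is uniformly Lipschitz in $x$. Suppose that $p=\partial_xu^+(t,x)$ exists. Vary the control of a minimizer, keeping $\gamma(0)$ fixed. The function $A(\gamma)-u^+(t,\gamma(t))$ has a minimum, and its first variation gives $a_i=p(s)\cdot X_i$, where
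\begin{equation}\label{adj}
\dot p=-p\cdot D(X_0+a\cdot X)-DV,\qquad p(t)=p .
\end{equation}
So the minimizer is the required extremal. By (\ref{adj}), $p(s)$ and $a(s)$ are uniformly bounded. Following this extremal backward shows that $u^+$ is Lipschitz in $t$.
\end{proof}

From now on $(u^+,u^-)$ is a pair on $[-1,2]$ and $N>5$ is an integer. The constants $C$ and $c>0$ depend only on $n,m,N,K$ and on bounds for the $X_i$, $V$ and their derivatives.

\medskip
\noindent\emph{Coordinates at a point.}
For each $y=(t_0,x_0)\in[0,1]\times\Rm^n$, choose a limit $p_0$ of gradients $\partial_xu^+(t_0,x)$ as $x\to x_0$. Let $\bar a=\bar a_y$ be the control of the extremal through $(x_0,p_0)$ at time $t_0$. It is defined, with bounded derivatives of all orders, on an interval of uniform length around $t_0$. When working near a single point $y$ we translate time so that $t_0=0$.

Let $\Phi_t$ be the flow of $X_0+\bar a(t)\cdot X$, normalized by $\Phi_0(\xi)=x_0+\xi$. Let $Y_i(t,\xi)$ be the field $X_i$ in the coordinates $x=\Phi_t(\xi)$, and put
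$$
\phi(t,\xi)=u^+(y)+p_0\cdot\xi+\int_0^t\Big(\tfrac12|\bar a(s)|^2-V(\Phi_s\xi)\Big)ds,
\qquad \beta_i=\partial_\xi\phi\cdot Y_i-\bar a_i .
$$
The functions $Y$, $\partial_\xi\phi$ and $\beta$ are bounded with all their derivatives. Equation (\ref{adj}) gives $\partial_\xi\phi(t,0)=p(t)\cdot D\Phi_t(0)$. Hence $\beta(t,0)=0$ and $|\beta|\leq C|\xi|$. For a function $f$ we write $\hat f(t,\xi)=f(t,\Phi_t\xi)-\phi(t,\xi)$. A direct computation gives
\begin{equation}\label{normal}
Xf-\bar a=\partial_\xi\hat f\cdot Y+\beta,\qquad
\cH f=\partial_t\hat f+\tfrac12|Xf-\bar a|^2 .
\end{equation}

A trajectory with control $\bar a+b$ solves $\dot\xi=b\cdot Y$. Its action minus the increment of $\phi$ is
$$
\hat A=\int\big(\tfrac12|b|^2-b\cdot\beta\big)dt .
$$
Its \emph{defect} for $u^\pm$ is $\hat A$ minus the increment of $\hat u^\pm$, and is non-negative. In particular the $C$-Lipschitz functions $\hat u^\pm$ are non-increasing in $t$. We also have $\hat u^+(t,0)=0$ for $t\leq0$. Along an extremal, the covector $P=p\cdot D\Phi_t-\partial_\xi\phi$ satisfies
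\begin{equation}\label{ext}
b=P\cdot Y+\beta,\qquad \dot P=-b\cdot\partial_\xi(P\cdot Y+\beta).
\end{equation}

\medskip
\noindent\emph{The ellipsoid at scale $r$.}
For $0<r\leq\sqrt K$ we set
$$
\tau=\tau_0\,r^{1/N},
$$
where $\tau_0$ is a small constant, fixed in Lemma \ref{branch}. Let $Y^N(t)$ be the Taylor polynomial of degree $N-1$ of $Y(t,0)$ at $t=0$. Then
\begin{equation}\label{taylor}
|Y(t,\xi)-Y^N(t)|\leq C(r+|\xi|)\qquad\text{for }|t|\leq4\tau .
\end{equation}
Define a Euclidean norm on covectors by
$$
\|P\|_*^2=\frac1\tau\int_0^\tau|P\cdot Y^N(t)|^2dt+r^2|P|^2 ,
$$
and let $\|\cdot\|$ be the dual norm on vectors. All norms on polynomials of degree less than $N$ are equivalent. So, up to constants, $[0,\tau]$ may be replaced by any interval $I\subset[-4\tau,4\tau]$ of length $\tau$, and
\begin{equation}\label{norms}
c|\xi|\leq\|\xi\|\leq|\xi|/r,\qquad \|Y_i(t,\xi)\|\leq C(1+|\xi|/r)\quad\text{for }|t|\leq4\tau .
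\end{equation}
By duality, for each such $I$, every vector can be written
\begin{equation}\label{dual}
\xi=\int_Ib\cdot Y^Ndt+e,\qquad \|b\|_{L^2(I)}\leq C\|\xi\|/\sqrt\tau,\qquad |e|\leq Cr\|\xi\| .
\end{equation}

The next lemma says that an almost calibrated trajectory cannot branch off quickly from the reference extremal.

\begin{lem}\label{branch}
Consider a trajectory on an interval $I\subset[-4\tau,4\tau]$, with control $\bar a+b$ and with defect $D$ for $u^+$ or for $u^-$. Assume that $b=0$ and $|\xi|\leq R$ on a subinterval $I_0$ of length $\tau$, where $R\geq r$. Then $\|b\|_{L^2(I)}^2\leq C(D+R^2)$.
\end{lem}

\begin{proof}
Let $\ell=\|b\|_{L^2(I)}$, and let $b'$ be the orthogonal projection of $b$ in $L^2(I)$ onto the polynomials of degree less than $N$. Compare our trajectory with the one which has the same initial point and the control $\bar a+b'$. Both satisfy $|\xi|\leq\rho:=R+C\sqrt\tau\ell$.

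Since $\int_I(b-b')\cdot Y^N=0$, their endpoints differ by at most $C\rho\sqrt\tau\ell$, by (\ref{taylor}). The terms containing $\beta$ in their actions obey the same bound. The second trajectory has a non-negative defect and $\hat u^\pm$ is Lipschitz, so
$$
\tfrac12\|b-b'\|_{L^2(I)}^2=\tfrac12\|b\|_{L^2(I)}^2-\tfrac12\|b'\|_{L^2(I)}^2\leq D+C\rho\sqrt\tau\ell .
$$
On the other hand $b'$ is a polynomial, so
$\|b'\|_{L^2(I)}\leq C\|b'\|_{L^2(I_0)}=C\|b-b'\|_{L^2(I_0)}$.
Therefore $\ell^2\leq C(D+R\sqrt\tau\ell+\tau\ell^2)$. This constant does not depend on $\tau_0$, and we choose $\tau_0$ small enough to absorb the last term.
\end{proof}

\begin{lem}\label{tube}
Assume that $g(y)\leq r^2$, and let $\lambda\geq1$. On the tube $\{|t|\leq\tau,\ \|\xi\|\leq\lambda r\}$ we have $|\hat u^\pm|\leq Cr^2/\tau$. At each point of the tube where the spatial gradient exists,
$$
\|\partial_\xi\hat u^\pm\|_*\leq Cr/\tau,\qquad |Xu^\pm-\bar a|\leq Cr/\tau .
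$$
Moreover $|\partial_t\hat u^\pm|\leq Cr^2/\tau^2$ a.e.\ on the tube. Here $C$ may depend on $\lambda$.
\end{lem}

\begin{proof}
We first claim that, for $R\geq r$, for $\|\xi\|,\|\xi'\|\leq R$, and for times $s,s'\in[-4\tau,4\tau]$ with $s'\geq s+\tau$,
\begin{equation}\label{steer}
\hat u^\pm(s',\xi')\leq\hat u^\pm(s,\xi)+CR^2/\tau .
\end{equation}
Apply (\ref{dual}) to $\xi'-\xi$ on $[s,s+\tau]$, and use the resulting $b$, extended by zero, starting from $\xi$. We have $\int|b|\leq CR$, so the trajectory stays in the Euclidean ball of radius $CR$. By (\ref{taylor}) it ends within $CR^2$ of $\xi'$, and $\hat A\leq CR^2/\tau$. This proves (\ref{steer}). Since $\hat u^+(-4\tau,0)=0$, we get $\hat u^+\leq Cr^2/\tau$ for $|t|\leq3\tau$ and $\|\xi\|\leq\lambda r$.

Next take a trajectory on $[0,4\tau]$ which starts from $y$ and is calibrated by $u^-$. Extend it by $\xi=0$, $b=0$ on $[-\tau,0]$. Because $u^-\leq u^+$ at its endpoint, its defect for $u^+$ is at most $g(y)\leq r^2$. Lemma \ref{branch} gives $\|b\|_{L^2}\leq Cr$. By (\ref{norms}) its endpoint $\xi_1$ satisfies $\|\xi_1\|\leq Cr$, and $\hat u^-(4\tau,\xi_1)=-g(y)+\hat A\geq-Cr^2$. Using (\ref{steer}) again, we conclude that
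\begin{equation}\label{flat}
-Cr^2/\tau\leq\hat u^-\leq\hat u^+\leq Cr^2/\tau\qquad\text{for }|t|\leq3\tau,\ \|\xi\|\leq\lambda r .
\end{equation}

Now suppose that $P=\partial_\xi\hat u^+(t,\xi)$ exists at a point of the tube. Take the corresponding calibrated extremal on $[t-\tau,t]$, and extend it by $b=0$ on $[t,t+\tau]$. By (\ref{flat}) the defect is at most $Cr^2/\tau$. Lemma \ref{branch} gives $\int|b|^2\leq Cr^2/\tau$, hence $\int|b|\leq Cr$. By (\ref{ext}) and (\ref{taylor}), on $[t-\tau,t]$ we have
$$
|\xi(s)|\leq Cr,\qquad |P(s)-P|\leq Cr,\qquad b(s)=P\cdot Y^N(s)+O(r).
$$
Thus $\tau^{-1}\int_{t-\tau}^t|P\cdot Y^N|^2\leq Cr^2/\tau^2$. As $|P|\leq C$, this gives $\|P\|_*\leq Cr/\tau$. For $u^-$ we use the forward extremal, extended backward by $b=0$. The remaining estimates follow from (\ref{normal}), (\ref{norms}) and $\cH u^\pm=0$.
\end{proof}

We can now insert a regular subsolution into any prescribed slice of the gap.

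\begin{lem}\label{slice}
Let $0\leq\theta_-<\theta_+\leq1$, $\eta=\theta_+-\theta_-$ and $\alpha=1-5/N$. Assume that $u^\pm$ are $L$-Lipschitz in $x$, with $L\leq K$. There is a Lipschitz function $W$ on $[0,1]\times\Rm^n$ such that:
\begin{itemize}
\item $u^-+\theta_-g\leq W\leq u^-+\theta_+g$, and $\cH W\leq-c\eta g$ a.e.
\item $W$ is $C(L+\eta)$-Lipschitz in $x$.
\item $XW$ exists everywhere, $|XW|\leq C\big(L+(\sup g)^{\alpha/2}\big)$, and
$$|XW(t,x)-XW(t,x')|\leq C\eta^{-1}d_X(x,x')^\alpha .$$
\end{itemize}
\end{lem}

\begin{proof}
Let $f=u^-+\theta(t)g$, with $\theta(t)=\theta_+-\eta(1+t)/3$. Since $H$ is convex in $p$,
\begin{equation}\label{strict}
\cH f\leq-\eta g/3\quad\text{a.e.\ on }[0,1]\times\Rm^n.
\end{equation}
The spatial gradient bounds of Lemma \ref{tube} hold for $f$. We set $W=f$ where $g=0$, and we regularize $f$ on $\Omega=\{g>0\}\cap([0,1]\times\Rm^n)$.

\smallskip
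\noindent\emph{A partition of unity.}
For $y\in\Omega$ we use the scale $r=\sqrt{g(y)}$ and put
$$
Q_y=\{|t|<c_0\tau^2,\ \|\xi\|<c_0\tau r\}
$$
in the coordinates at $y$. By Lemma \ref{tube}, if $c_0$ is small then $r^2/2\leq g\leq2r^2$ on $2Q_y$. Let $\chi_y$ be a smooth cutoff with values in $[0,1]$, supported in $Q_y$ and equal to $1$ on $\frac12Q_y$, obtained from a fixed one by a linear change of variables.

All the sets $Q_y$ which contain a given point have comparable $r$ and $\tau$. In pointwise estimates we may therefore use the values of $r=\sqrt g$ and $\tau$ at that point. The corresponding vectors $\bar a_y(t)$ are within $Cr/\tau$ of each other, because each is that close to $Xu^+$ at almost all nearby points.

Let $Z,Z'$ denote any of the vector fields $X_1,\dots,X_m$, $r\partial_{x_1},\dots,r\partial_{x_n}$, with $r$ frozen. Let $D_a=\partial_t+X_0+a\cdot X$, where $a$ is any vector within $Cr/\tau$ of these $\bar a_y(t)$. By (\ref{norms}),
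$$
|Z\chi_y|\leq C(\tau r)^{-1},\qquad |ZZ'\chi_y|\leq C(\tau r)^{-2},\qquad |D_a\chi_y|\leq C\tau^{-2}.
$$

The set $\frac12Q_y$ contains the Euclidean ball of radius $cr^4$ around $y$. In each layer $\Omega\cap\{\varrho/2<\sqrt g\leq\varrho\}$, $\varrho=2^{-j}\sqrt K$, choose a maximal $c\varrho^4$-separated subset, with $c$ small. From now on, sums over $y$ run over these points. The sets $\frac12Q_y$ cover $\Omega$. The family $Q_y$ is locally finite in $\Omega$, and a point lies in at most $\nu=Cr^{-4(n+1)}$ of its members. Put
$$
q=4(n+1)N,\qquad S=\sum\chi_y^q\geq1,\qquad \psi_y=\chi_y^q/S .
$$
For $j=1,2$, H\"older's inequality gives $\sum\chi_y^{q-j}\leq\nu^{j/q}S\leq C\tau^{-j}S$. Consequently
\begin{equation}\label{psi}
\sum|Z\psi_y|\leq\frac C{\tau^2r},\qquad \sum|ZZ'\psi_y|\leq\frac C{\tau^4r^2},\qquad \sum|D_a\psi_y|\leq\frac C{\tau^3}.
\end{equation}

\smallskip
\noindent\emph{Local regularization.}
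Let $\varepsilon=c_1\eta\tau^4$, with $c_1$ small. Define $f_y$ on $Q_y$ by $\hat f_y=\hat f*\mu$. The convolution is in $\xi$ only, and $\mu$ is a standard mollifier for the ball $\{\|\xi\|\leq\varepsilon r\}$. Lemma \ref{tube} and (\ref{norms}) give
\begin{equation}\label{fy}
|f_y-f|\leq\frac{C\varepsilon r^2}\tau,\qquad |Xf_y-\bar a_y|\leq\frac{Cr}\tau,\qquad |ZZ'f_y|\leq\frac C{\varepsilon\tau}.
\end{equation}
In the last estimate, the term where $Z$ falls on the coefficients of $Z'$ is bounded because $\hat f$ is Lipschitz. From $f_y\circ\Phi=(f\circ\Phi)*\mu+\phi-\phi*\mu$ we also get $|\partial_xf_y|\leq C(L+\varepsilon)$.

By (\ref{normal}), $Xf_y-\bar a_y=(Xf-\bar a_y)*\mu+O(\varepsilon r)$, and the first term on the right is $O(r/\tau)$. Jensen's inequality, (\ref{normal}) and (\ref{strict}) then give
\begin{equation}\label{Hfy}
\cH f_y\leq(\cH f)*\mu+C\varepsilon r^2/\tau\leq-c\eta r^2+C\varepsilon r^2/\tau .
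\end{equation}

\smallskip
\noindent\emph{Gluing.}
Set $W=\sum\psi_yf_y$ on $\Omega$. We use (\ref{psi}), (\ref{fy}) and the fact that the derivatives of the $\psi_y$ sum to zero. For small $c_1$ we obtain $|W-f|\leq\eta g/3$, which is the required pinching, and
\begin{equation}\label{W}
|\partial_xW|\leq C(L+\eta),\qquad |XW-\bar a_y|\leq Cr/\tau,\qquad |ZZ'W|\leq C(c_1\eta)^{-1}\tau^{-5}.
\end{equation}
For the last bound, note that the numbers $Z'f_y$ for the different $y$ are within $Cr/\tau$ of each other.

For any function $F$ and any $a$ we have $\cH F\geq D_aF-\frac12|a|^2+V$, with equality when $a=XF$. Taking $a=XW$ and using (\ref{Hfy}), we get
$$
\cH W\leq\sum\psi_y\,\cH f_y+\sum(f_y-f)D_a\psi_y\leq-c\eta r^2+C\varepsilon r^2/\tau^4 .
$$
We fix $c_1$ so that the right-hand side is at most $-c\eta r^2/2$. The same estimates bound $\partial_tW$ on $\Omega$. The function $W-f$ is continuous and vanishes outside $\Omega$. So it is Lipschitz, and its differential vanishes a.e.\ outside $\Omega$. The first two assertions follow.

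\smallskip
\noindent\emph{The H\"older estimate.}
Set $\omega=XW$ on $\Omega$, and $\omega(y)=\bar a_y(t_0)$ at the points $y=(t_0,x_0)$ where $g=0$. By Lemma \ref{tube} and (\ref{W}), whenever $r>0$ and $g(t,x)\leq r^2\leq K$,
\begin{equation}\label{near}
|Xu^+(t,z)-\omega(t,x)|\leq Cr^{1-1/N}
\end{equation}
for all $z$ in a neighborhood of $x$ at which $\partial_xu^+(t,z)$ exists. This proves the bound on $|\omega|$. It also shows that, for each $t$, $\omega=Xu^+=XW$ a.e.\ on $\{g(t,\cdot)=0\}$, where $W=u^+$. By Lemma \ref{ae} it remains to prove the H\"older bound for $\omega$. Since $\omega$ is bounded, we may assume that $x$ and $x'$ are joined by a path as in the definition of $d_X$, with $h\leq1$.

Suppose first that $g(t,\cdot)>h^2$ along the path. Then its velocity is a combination of the fields $Z$ with coefficients at most $h$, and (\ref{W}) gives $|\omega(t,x)-\omega(t,x')|\leq C\eta^{-1}h^{1-5/N}$.

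Otherwise there is a point $y$ of the path with $g(y)\leq h^2$. Apply Lemma \ref{tube} at $y$ with $r=h$. By (\ref{norms}) the whole path lies in the interior of the tube, for a fixed $\lambda$. Near $x$ we therefore have $g\leq Ch^{2-1/N}$ and $|Xu^+-\bar a_y|\leq Ch^{1-1/N}$. With (\ref{near}) this gives $|\omega(t,x)-\bar a_y(t)|\leq Ch^{1-2/N}$. The same holds at $x'$, which ends the proof.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Multiplying the unit of time by $\ell$ amounts to replacing $(u,X_0,V)$ by $(\ell u,\ell X_0,\ell^2V)$, that is, $H(x,p)$ by $\ell^2H(x,p/\ell)$. So we may assume that $t=1$.

Embed $M$ in $\Rm^n$, with a tubular projection $\pi$. Extend the $X_i$ to vector fields which project onto them under $\pi$. Let $\chi$ be a cutoff equal to $1$ near $M$, and consider $\chi^2X_0$, $\chi X_i$ for $i\geq1$, and $\chi^2\,V\circ\pi$. Any bounded Lipschitz function equal to $u\circ\pi$ near the support of $\chi$ is a subsolution of this system. Trajectories which meet $M$ stay in $M$. It is thus enough to work on $\Rm^n$, with the pair of Lemma \ref{pair}.

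Let $t_j=2^{j-1}$ for $j\leq0$ and $t_j=1-2^{-j-1}$ for $j\geq0$, and let $\ell_j=t_{j+1}-t_j$. The functions $\ell_ju^\pm(t_j+\ell_js,x)$ form a pair on $s\in[-1,2]$ for the Hamiltonian $\ell_j^2H(x,p/\ell_j)$, with constants independent of $j$. Their gap and their Lipschitz constant in $x$ are at most $K\ell_j$.

Choose a decreasing sequence $(\theta_j)_{j\in\Zm}$ in $[0,1]$ with $\eta_j:=\theta_j-\theta_{j+1}=c/(1+j^2)$. Let $W_j$ be given by Lemma \ref{slice} for the $j$-th pair and the slice $[\theta_{j+1},\theta_j]$. We define
$$
w_j(x)=\int_0^1W_j(s,x)\,ds,\qquad w=\sum_{j\in\Zm}w_j .
$$
Each $w_j/\ell_j$ lies between $\check T_1u$ and $T_1u$, and $\sum\ell_j=1$. This is the pinching property. The Lipschitz constants $C(\ell_j+\eta_j)$ of the $w_j$ are summable, so $w$ is Lipschitz.

Put $f_j=(u^-+\theta_jg)(t_j,\cdot)$, and let $g_j(x)$ be the mean of $g(\cdot,x)$ on $[t_j,t_{j+1}]$. We have $W_j(0,\cdot)\leq\ell_jf_j$ and $W_j(1,\cdot)\geq\ell_jf_{j+1}$. Integrating the differential inequality for $W_j$ in time and using Jensen's inequality, we get
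$$
\ell_jH(x,dw_j/\ell_j)\leq f_j-f_{j+1}-c\eta_jg_j\quad\text{a.e.}
$$
The sum over $j$ telescopes, and $f_{-j}-f_j\leq T_{t_{-j}}u-\check T_{1-t_j}u\to0$ as $j\to+\infty$. A second use of convexity gives
$$
H(x,dw)\leq-c\sum_j\eta_jg_j(x)\quad\text{a.e.}
$$
So $w$ is a subsolution. The right-hand side is continuous. If $T_1u(x)>\check T_1u(x)$, then $g(0,x)>0$ or $g(1,x)>0$, and the right-hand side is negative at $x$. This is the strictness property.

Finally let $d_X(x,x')\leq h\leq1/2$, and put $\alpha'=1-5/N$. Lemma \ref{slice} shows that $\sum Xw_j$ converges uniformly, and that
$$
|Xw(x)-Xw(x')|\leq C\sum_j\min\big((1+j^2)h^{\alpha'},\,2^{-|j|\alpha'/2}\big)\leq Ch^{\alpha'}|\log h|^3 .
$$
We conclude by choosing $N$ such that $\alpha'>\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
If $u$ is a subsolution, so is $T_tu$, and it is Lipschitz by Lemma \ref{lip} below. Theorem \ref{main}, applied to $T_tu$, gives $w$ with $\check T_tu\leq w\leq T_{2t}u$. We let $t\to0$.
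\end{proof}

The following fact was needed; compare \cite{AL1}.

\begin{lem}\label{lip}
In step at most two, $T_tu$ is Lipschitz for each continuous $u$ and each $t>0$.
\end{lem}

\begin{proof}
As in Lemma \ref{pair}, $T_tu$ is continuous and minimizing controls exist and are bounded in $L^2$. It suffices to bound the Fr\'echet subgradients of $T_tu$. Let $p$ be one at $x$, and let $a$ be a minimizing control for $x$.

Let $\tau<\min(t,1)$, and let $b$ be supported in $[t-\tau,t]$ with $|b|\leq C/\tau$. Denote by $x(\epsilon)$ and $A(\epsilon)$ the endpoint and the action for the control $a+\epsilon b$, with the same initial point. Then
$$
T_tu(x(\epsilon))-T_tu(x)\leq A(\epsilon)-A(0),\qquad |A'(0)|+|A''(0)|\leq C/\tau .
$$
The point $x(\epsilon)$ is obtained by solving $\dot\xi=\epsilon b\cdot Y(s,\xi)$ from $x$, where $Y_i(s,\cdot)$ is the image of $X_i$ under the flow of the control $a$ from time $s$ to time $t$. These fields are within $C\sqrt\tau$ of the $X_i$ in $C^1$. Taking $b=\pm e_i/\tau$, we get $|p\cdot X_i|\leq C/\tau+C\sqrt\tau|p|$.

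Next let $(b_i,b_j)$ be the velocity of the plane loop $\sum_{l=1}^{\dim M+2}c_l\exp(\pm2\pi\sqrt{-1}\,ls/\tau)$, the other components being zero. We can choose the real unit vector $(c_l)$ such that $x'(0)=0$ and $A'(0)=0$. The loop has area $\pm\pi\sum lc_l^2$, so
$$
\tfrac12x''(0)=\pm\pi\Big(\sum lc_l^2\Big)[X_i,X_j](x)+O(\sqrt\tau).
$$
Hence $|p\cdot[X_i,X_j]|\leq C/\tau+C\sqrt\tau|p|$. The $X_i$ and their brackets span, so $|p|\leq C/\tau+C\sqrt\tau|p|$. We choose $\tau$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{insert}]
Let $d$ be the Carnot--Carath\'eodory distance and $B(x,r)$ its closed balls, whose volume is doubling \cite{NSW}. We use the estimates of Jerison and S\'anchez-Calle \cite{JS} for the heat kernel. For $0<t\leq1$ and each product $X^I$ of $|I|\leq3$ of the fields $X_1,\dots,X_m$,
$$
|X^I_xp_t(x,y)|\leq\frac{Ct^{-|I|/2}}{|B(x,\sqrt t)|}e^{-cd(x,y)^2/t},\qquad
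p_t(x,y)\geq\frac c{|B(x,\sqrt t)|}e^{-Cd(x,y)^2/t}.
$$
They imply that there is $\kappa\geq1$ such that, for all non-negative measures $\mu$,
\begin{equation}\label{heat}
|X^IP_s\mu|\leq Cs^{-|I|/2}P_{\kappa s}\mu\qquad(0<s\leq1).
\end{equation}

We may assume that $k=1$. Then $\mu=m-\Delta u$ and $\nu=m+\Delta v$ are non-negative measures. Put
$$
g=u-v,\qquad F=P_tu-(m+1)t,\qquad G=P_tv+(m+1)t .
$$
We have $\partial_tF=-1-P_t\mu$ and $\partial_tG=1+P_t\nu$. So for each $x$ there is a unique time $t(x)\in[0,1]$ at which $F=G$, and $w(x)$ is their common value. This gives $v\leq w\leq u$. On $\{g>0\}$ the functions $t(x)$ and $w$ are smooth, by the implicit function theorem. It follows that $w$ is continuous on $M$.

Fix $x$ with $g(x)>0$ and a unit vector $a$. Write $t=t(x)=r^2$ and $Z=a\cdot X$. We shall prove that $|Z^2w(x)|\leq C$.

Along the orbits of all such fields, $g\geq0$ and $g''\leq2$, hence $g'^2\leq4g$. So $\sqrt g$ is $1$-Lipschitz for $d$. Since $P_tg(x)=2(m+1)t$, the lower bound for the kernel shows that $g\leq Ct$ at some point of $B=B(x,r)$, and therefore on all of $B$. On $B$, for $s\geq t$, we get $P_sg\leq g+2ms\leq Cs$. By (\ref{heat}),
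$$
P_s\mu+P_s\nu=2m-\Delta P_sg\leq C\quad\text{on }B\text{ for }t\leq s\leq1 .
$$
For $s\geq1$ this bound holds on $M$, because $g$ is bounded. Using (\ref{heat}) once more,
\begin{equation}\label{mu}
|X^IP_s\mu|+|X^IP_s\nu|\leq Cs^{-|I|/2}\quad\text{on }B\text{ for }t\leq s\leq1 .
\end{equation}
In particular $Z^3P_tu=Z^3P_1u+\int_t^1Z^3P_s\mu\,ds$ is bounded by $C/r$ on $B$.

On the other hand $v-mt\leq P_tv\leq P_tu\leq u+mt$, and $u-v\leq Ct$ on $B$. By the semi-concavity of $u$ and $-v$, the second difference of $P_tu$ at $x$, with step $r$ along $Z$, is $O(r^2)$. Taylor's formula now gives $|Z^2P_tu(x)|\leq C$. The same holds for $v$. Together with (\ref{heat}) and (\ref{mu}), this shows that at $(t,x)$
$$
|Z^2F|+|\partial_tF|+r|Z\partial_tF|+r^2|\partial_t^2F|\leq C,
$$
that the same is true for $G$, and that $|Z(F-G)|=|ZP_tg|\leq Cr$.

Differentiate the identity $(F-G)(t(x),x)=0$ along $Z$, recalling that $\partial_t(F-G)\leq-2$. We find first $|Zt|\leq Cr$, and then $|Z^2t|\leq C$. Therefore
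$$
Z^2w=Z^2F+2(Z\partial_tF)Zt+(\partial_t^2F)(Zt)^2+(\partial_tF)Z^2t
$$
is bounded.

At a point where $g=0$, the second differences of $w$ along $Z$ lie between those of $v$ and those of $u$. So along each orbit of $Z$, the upper and lower symmetric second derivatives of the continuous function $w$ lie in $[-C,C]$ at every point. This implies that $w$ and $-w$ are $C$-semi-concave along $X$.
\end{proof}

\section{Two examples}

In both examples $\theta\in\Rm/4\Zm$, and $k(\theta)$ is a smooth function which vanishes only at $0$, to infinite order. It is non-decreasing on $[0,1]$, equal to $1$ on $[1,3]$, and non-increasing on $[3,4]$. The origin $O$ will be a zero of $X_0$ and of $V$. So $H$ is critical as soon as it has a subsolution.

\begin{proof}[Proof of Theorem \ref{sharp} (i)]
We start on $(\Rm/4\Zm)^2$, with coordinates $(\theta,z)$. We use the following smooth functions.
\begin{itemize}
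\item $b(\theta)\geq0$ is positive exactly on $(2,3)$, and $S(\theta)=\int_2^\theta b^2$.
\item $\rho(z)$ is an even cutoff, equal to $1$ near $0$ and supported in $(-1,1)$.
\item $\chi(\theta)$ equals $1$ near $2$ and vanishes on $[3,4]$.
\item $G$ is even on $\Rm$, with $G(0)=0$. Its second derivative has compact support, integral $2$ and values in $[0,1]$, and equals $1$ on $[-\frac12,\frac12]$.
\end{itemize}
Then $G(x)-|x|$ is constant for large $|x|$. The function $G-xG'+\frac12G'^2$ has derivative $G''(G'-x)$, so it is non-positive, and it vanishes on $[-\frac12,\frac12]$. Put
$$
X_0=k\,\partial_\theta-|k'|\rho z\,\partial_z,\qquad X_1=b\,\partial_z,\qquad
u=\begin{cases}k\rho|z|,&0\leq\theta\leq2,\\ \chi\rho\,S\,G(z/S),&2<\theta\leq4.\end{cases}
$$
The function $u$ is Lipschitz, and smooth outside $\Gamma=[0,2]\times\{0\}$.

Let $E=X_0u+\frac12(X_1u)^2$. In a thin neighborhood of $\Gamma$, $E$ vanishes for $\theta\leq2$, and equals $b^2(G-xG'+\frac12G'^2)$, with $x=z/S$, for $\theta>2$. Let $\chi_0\geq0$ be a cutoff supported in this neighborhood and equal to $1$ near $\Gamma$. Then $V=-(1-\chi_0)E$ is smooth and $H(x,du)=\chi_0E\leq0$. So $u$ is a subsolution.

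For small $|\lambda|$, let $\gamma_\lambda$ be the following trajectory. It comes from $O$, at time $-\infty$, along $\Gamma$ with control $0$. At $\theta=2$ it continues along the curve $z=\lambda S(\theta)$, where its control $\lambda b$ equals $X_1u$, and it keeps the control $X_1u$ from then on. It is calibrated by $u$, because $u=V=0$ on $\Gamma$ and $\chi_0E=0$ on the rest of $\gamma_\lambda$. It stays close to the invariant line $z=0$. For $3\leq\theta<4$ its coordinate $z$ is proportional to $k(\theta)$, so it tends to $O$ at time $+\infty$.

Let $w$ be any subsolution. Along $\gamma_\lambda$ the function $w-u$ is non-increasing and has the same limit at both ends, so it is constant. Hence $w=w(O)+z^2/2S$ on a region $\{2<\theta<2+\epsilon,\ |z|<\epsilon S\}$. There we have
$$
X_1X_1w=b^2/S=(\log S)',
$$
which is unbounded as $\theta$ decreases to $2$.

To reach step two, add a variable $s\in\Rm/2\pi\Zm$ and the fields $\partial_s$, $\sin s\,\partial_\theta$, $\sin s\,\partial_z$. Replace $V$ by $V-C\sin^2s$. For large $C$ the function $u$ is still a subsolution, and the argument applies unchanged in $\{s=0\}$.
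\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp} (ii)]
We use coordinates $(\theta,s,y,z)$ near the circle $\Gamma=\{s=y=z=0\}$ of the torus. Let $b(\theta)$ be smooth and non-zero, with values in $[0,1]$ and compact support in $(1,3)$. Let $\sigma$ be smooth on $[0,4]$, equal to $0$ on $[0,1]$ and to $1$ on $[3,4]$, with $\sigma'>0$ on $(1,3)$. Put
$$
X_0=X_0'+s^2\partial_z,\qquad X_0'=k\,\partial_\theta-k'(s\,\partial_s+3z\,\partial_z)+by^6\partial_z,
$$
$$
X_1=\partial_s,\qquad X_2=s^2\partial_z,\qquad X_3=s\,\partial_\theta,\qquad X_4=\Lambda\,\partial_y .
$$
This system has step three. With $z_\pm=\max(\pm z,0)$, define
$$
v(\theta,z)=\tfrac15k\big((1-\sigma)z_-^{1/3}-\sigma z_+^{1/3}\big),\qquad
u=\int_0^1v(\theta,z+\lambda s^3)\,d\lambda .
$$
The function $u$ is continuous and belongs to $W^{1,1}_{loc}$. In $z$, the function $v$ is non-increasing and $\frac13$-H\"older with constant $\frac15$. Hence $u_z\leq0$, $s^2|u_z|\leq\frac15$ and $|u_s|\leq3s^2|u_z|$. It follows that
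$$
s^2u_z+\tfrac12(X_1u)^2+\tfrac12(X_2u)^2\leq0 .
$$
Writing $\zeta=z+\lambda s^3$, we also have
$$
X_0'\big(v(\theta,\zeta)\big)=-\tfrac15\sigma'|\zeta|^{1/3}+by^6v_z(\theta,\zeta)
\leq-\kappa b\big(|\zeta|^{1/3}+y^6|\zeta|^{-2/3}\big)\leq-\kappa by^2
$$
for some $\kappa>0$ independent of $\Lambda$. Finally $|X_3u|\leq C|s|$ and $X_4u=0$. With $V=\kappa by^2-C^2s^2$ we thus have $H(x,du)\leq0$ a.e.\ near $\Gamma$.

Multiply $u$ by a cutoff $\chi$ equal to $1$ near $\Gamma$. Extend the data to the torus, and add fields vanishing on the support of $\chi$ so that the step is at most three everywhere. The function $H(x,d(\chi u))$ is bounded above. After decreasing $V$ away from $\Gamma$, $\chi u$ is a subsolution, by Lemma \ref{ae}.

Let $w$ be any subsolution. It is constant on $\Gamma$, which consists of $O$ and a homoclinic orbit of $X_0$ of zero action. For small $\lambda$, consider the trajectory which starts from $(1,0,0,0)$ and satisfies $s=0$ and $y=\lambda b(\theta)$ until $\theta=3$. It ends at $(3,0,0,\lambda^6\int b^7)$, and its action is
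$$
\lambda^2\int\Big(\frac{b'^2}{2\Lambda^2}-\kappa b^3\Big)d\theta .
$$
We fix $\Lambda$ so large that this integral is negative. Then, for small $h>0$,
$$
w(3,0,0,h^3)-w(3,0,0,0)\leq-ch .
$$

These two points are also joined by following $X_1$, $X_2$ and $-X_1$ in turn, each for time $h$. Suppose that $Xw$ is continuous. Then the first and third legs cancel up to $o(h)$. The second contributes $o(h)$ as well, because $X_2$, and hence $X_2w$, vanishes on $\Gamma$. This contradicts the last inequality.
\end{proof}

\end{document}
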